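\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\si}{\sigma}
\newcommand{\Si}{\Sigma}
\newcommand{\Ga}{\Gamma}
\newcommand{\sub}{\subseteq}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\mvd}{\twoheadrightarrow}
\spnewtheorem{ex}{Example}{\bfseries}{\rmfamily}

\begin{document}

\title{Expressing enumerable sets of embedded dependencies using new attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Embedded dependencies can be axiomatized with the help of new, existentially quantified attributes. We determine what such attributes express when relations and their extensions may be infinite. Every recursively enumerable set of typed embedded dependencies over a finite schema is equivalent to finitely many functional dependencies and independence atoms with new attributes. For typed tuple generating dependencies, embedded multivalued dependencies alone suffice. More generally, a class axiomatized by typed first-order sentences has a presentation of the first kind if and only if it is recursively axiomatizable and closed under reduced products and direct sums. It follows that for every computable function, some sound rule with new attributes shortens infinitely many deductions by more than that function.
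\end{abstract}

\section{Introduction}

Several axiomatizations of database dependencies use attributes that occur neither in the premises nor in the conclusion. Mitchell introduced such \emph{new attributes} for functional and inclusion dependencies \cite{mitchell}. Hannula and Kontinen used them for conditional independence and inclusion dependencies \cite{hk}, and Hannula for all embedded dependencies \cite{hannula}. In these systems a finite set $\Si$ of dependencies with new attributes $W$ stands for the statement $\exists W\,\Si$, which says that the given relation extends to one satisfying $\Si$. Hannula observes that such statements translate into existential second-order logic, and suggests that they may make the steps of a deduction succinct. We ask what exactly they can express. In database terms, we ask which constraints can be imposed on a projection view by finitely many dependencies on the underlying relation.

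It has long been known that projection creates new constraints. The projection of a class defined by functional dependencies need not be definable by functional dependencies \cite{gz}. Classes defined by implicational dependencies are closed under projection \cite{fagin}, but finite specifiability is not preserved \cite{hull}. On the other hand, the dependencies that hold in the projection of a finitely specified class are always recursively enumerable (r.e.). We prove a converse, in the spirit of Higman's embedding theorem for groups \cite{higman}. The models of \emph{any} r.e.\ set of typed embedded dependencies over a finite schema are exactly the projections of the models of finitely many functional dependencies and independence atoms (Theorem~\ref{main}). For typed tuple generating dependencies one can use embedded multivalued dependencies alone (Theorem~\ref{emvd}), and for untyped dependencies it suffices to add inclusion dependencies (Theorem~\ref{untyped}). We characterize all the classes that arise in the typed case, and show that among the classes axiomatized by typed first-order sentences they are the recursively axiomatizable ones closed under reduced products and direct sums (Theorem~\ref{char}). We also determine their finite parts (Theorem~\ref{finite}). Finally, no single computable function bounds the savings obtainable with new attributes, either in the size of statements or, when sound rules may be added, in the length of deductions (Theorem~\ref{speed}). As in \cite{hannula}, we work with unrestricted relations. A finite relation may need an infinite extension, and we claim nothing about finite implication.

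Classes definable by dependencies \emph{without} new attributes are characterized in \cite{mv}; see also \cite{kp}. Galliani expresses every embedded dependency in independence logic \cite{galliani}, but uses universal quantification, disjunction and equalities between columns. Vardi's reduction of untyped to typed dependencies \cite{vardi} and Herrmann's undecidability proof for embedded multivalued dependencies \cite{herrmann} are reductions between decision problems, and are not required to preserve the class of models. To our knowledge our equivalence is new already for a single cyclic join dependency. Two classical tools enter the proof: finite axiomatization with additional predicates \cite{kleene,cv}, and McKenzie's conversion of universal sentences into identities \cite{mckenzie}. The main new steps are Theorem~\ref{trans} and Lemma~\ref{interp}. They overcome the fact that a typed dependency can neither name a value nor compare two columns. In both we store several trials in one tuple, together with a pointer to a trial in which all inputs coincide. This device resembles port-based teleportation \cite{ih}.

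\section{Preliminaries}

All attribute sets are finite, $XY$ stands for $X\cup Y$, and $R$ is always non-empty. A \emph{tuple} over $R$ is a function with domain $R$, and a \emph{relation} over $R$ is a non-empty set of such tuples, of any cardinality. We write $t=_X t'$ if $t$ and $t'$ agree on $X$, and $t(a/A)$ for the result of changing the $A$-value of $t$ to $a$. The projection of $r$ to $X$ is denoted by $r|_X$. Two relations are \emph{isomorphic} if one is obtained from the other by renaming the values of each column bijectively, separately for each column.

It is convenient to let variables range over tuples. A \emph{row sentence} over $R$ is a first-order sentence built from atoms $A(x)=B(y)$, where $A,B\in R$. The atom says that the $A$-value of the tuple $x$ is the $B$-value of the tuple $y$. The sentence is \emph{typed} if all its atoms have the form $A(x)=A(y)$, which we write as $x=_Ay$. A \emph{Horn sentence} is a prenex sentence whose matrix is a conjunction of clauses, each with at most one positive atom.

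\begin{definition}[Embedded dependency]
An \emph{embedded dependency} (ed) over $R$ is a row sentence
\begin{equation}\label{ed}
\forall x_1\ldots x_k\big(\phi(x_1,\ldots,x_k)\to\exists x_{k+1}\ldots x_n\,\psi(x_1,\ldots,x_n)\big),
\end{equation}
where $1\le k\le n$, and $\phi$ and $\psi$ are possibly empty conjunctions of atoms.
\end{definition}

We identify an ed with its prenex form, which is Horn. The usual equality and tuple generating dependencies (egd's and tgd's) take the form \eqref{ed} when each row of the tableau is given a variable. We use the following special cases.
\begin{itemize}
\item A \emph{functional dependency} (fd) $X\to Y$ says that $t=_Xt'$ implies $t=_Yt'$.
\item An \emph{embedded multivalued dependency} (emvd) $X\mvd Y\mid Z$, with $X,Y,Z$ pairwise disjoint, says that for all tuples $t=_Xt'$ there is a tuple $u$ with $u=_{XY}t$ and $u=_Zt'$.
\item An \emph{independence atom} (ia) $Y\perp Z$ is the emvd $\emptyset\mvd Y\mid Z$.
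\item An \emph{inclusion dependency} (ind) $A_1\ldots A_m\sub B_1\ldots B_m$ says that for each tuple $t$ there is a tuple $t'$ with $t(A_i)=t'(B_i)$ for all $i$. Attributes may be repeated.
\end{itemize}
The first three are typed.

\begin{definition}[New attributes]
Let $\Si$ be a set of ed's over $RW$, where $R\cap W=\emptyset$. An \emph{extension} of a relation $r$ over $R$ is a relation $q$ with $q|_R=r$. We write $r\models\exists W\,\Si$ if some extension of $r$ to $RW$ satisfies $\Si$. The class of all such $r$ is the \emph{projection of $\Si$} to $R$. A class is \emph{definable} if it is the projection of a finite set of fd's and ia's.
\end{definition}

This is existential quantification in lax team semantics \cite{galliani}, with no bound on the supply of values. By the L\"owenheim--Skolem theorem, a countable relation satisfying $\exists W\,\Si$ has a countable witness, and implication is the same as over the countable relations of \cite{hannula}. If two extensions of $r$ have disjoint sets of new attributes, then their natural join extends both. Hence definable classes are closed under finite intersections. They are clearly also closed under further projection, and each of them is closed under isomorphism.

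Let $r_i$, $i\in I$, be relations over $R$. Their \emph{direct product} consists of the tuples $A\mapsto(t_i(A))_{i\in I}$ where $t_i\in r_i$. A \emph{reduced product} is obtained from it by identifying values that agree on a set belonging to a given proper filter on $I$. Given \emph{base tuples} $o_i\in r_i$, the \emph{direct sum} consists of those tuples of the direct product for which $t_i=o_i$ for all but finitely many $i$. For finite $I$ it is the direct product. We allow $I=\emptyset$, in which case the sum has one tuple. Closure under direct sums refers to all choices of base tuples.

\begin{lemma}\label{closure}
The projection of any set of typed ed's is closed under reduced products and direct sums.
\end{lemma}
\begin{proof}
Horn sentences are preserved under reduced products. Suppose that tuples of a direct sum satisfy the premise of a typed ed that holds in each summand. Choose witnesses coordinatewise. At all but finitely many coordinates the given tuples all equal $o_i$, and there we take $o_i$ for every witness, which is correct because the atoms are typed. So the witnesses belong to the sum. Finally, both constructions commute with projection; for sums, first extend each base tuple to a tuple of the extension.\qed
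\end{proof}

\section{Translation Theorem}

We begin with a single typed ed, and translate it into fd's and ia's.

\begin{definition}\label{deftrans}
Let $\si$ be a typed ed over $R$ of the form \eqref{ed}. Let $W_\si$ consist of the following new attributes: $K$ and $P$; a set $D$ containing one attribute $D_\alpha$ for each atom $\alpha$ of $\phi$; and copies $R_i=\{A_i:A\in R\}$ for $i\le k$ and $R'_j=\{A'_j:A\in R\}$ for $j\le n$. The set $\Si_\si$ consists of the following dependencies.
\begin{description}
\item[{\rm[W]} Write:] $K\perp R$, $K\to PD$, and $KA\to A_i$ for $A\in R$, $i\le k$.
\item[{\rm[C]} Combine:] $R_1\ldots R_{i-1}\perp R_i$ for $2\le i\le k$.
\item[{\rm[T]} Test:] $A_iA_j\to D_\alpha$ for each atom $\alpha=(x_i=_Ax_j)$ of $\phi$.
\item[{\rm[O]} Output:] $DR_i\to R'_i$ for $i\le k$, and $A'_i\to A'_j$ for each atom $x_i=_Ax_j$ of $\psi$.
\item[{\rm[R]} Read:] $P\perp R'_j$ and $PA'_j\to A$ for $A\in R$, $j\le n$.
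\end{description}
\end{definition}

\begin{ex}
The cyclic join dependency $\bowtie(AB,BC,CA)$ has $k=3$, $n=4$ and
$$\phi=(x_1=_Bx_2\wedge x_2=_Cx_3\wedge x_3=_Ax_1),$$
$$\psi=(x_4=_Ax_1\wedge x_4=_Bx_2\wedge x_4=_Cx_3).$$
In the intended extension, $R_1,R_2,R_3$ hold three unrelated sequences of tuples of $r$. The attributes in $D$ record the positions at which the atoms of $\phi$ fail. Wherever none fails, the sequence in $R'_4$ holds the joined tuple. The attribute $P$ points to a position at which the three input sequences carry the same tuple, and this tuple is displayed in $R$. The attribute $K$ holds the pointer and everything at the other positions. Fixing $K$ therefore lets us write any tuple of $r$ into the sequences, and fixing $P$ lets us read the result.
\end{ex}

\begin{theorem}\label{trans}
Let $\si$ be a typed ed and $r$ a relation, both over $R$. Then $r\models\si\Leftrightarrow r\models\exists W_\si\,\Si_\si$.
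\end{theorem}
\begin{proof}
\textbf{From right to left.} Let $q\models\Si_\si$ extend $r$, and let $t_1,\ldots,t_k\in r$ satisfy $\phi$. By $K\perp R$ there are $u_1,\ldots,u_k\in q$ with a common $K$-value such that $u_i|_R=t_i$. By $K\to PD$ they also agree on $PD$. By [C] there is $v\in q$ with $v=_{R_i}u_i$ for all $i\le k$.

Consider an atom $\alpha=(x_i=_Ax_j)$ of $\phi$. We have $u_i=_{KA}u_j$, so $u_i=_{A_j}u_j$ by [W]. Hence $v=_{A_iA_j}u_i$, and [T] gives $v=_{D_\alpha}u_i$. Thus $v$ agrees on $D$ with all of $u_1,\ldots,u_k$. Now [O] yields
\begin{equation}\label{out}
v=_{R'_i}u_i\quad\text{for all }i\le k.
\end{equation}
For each $j\le n$, use $P\perp R'_j$ to choose $v_j\in q$ with $v_j=_Pu_1$ and $v_j=_{R'_j}v$. If $i\le k$, then $v_i=_{PR'_i}u_i$ by \eqref{out}, and so $v_i|_R=t_i$ by [R]. Let $x_i=_Ax_j$ be an atom of $\psi$. Since $v_i=_{A'_i}v$, [O] gives $v_i=_{A'_j}v$. Hence $v_i=_{PA'_j}v_j$, and $v_i=_Av_j$ by [R]. Therefore $v_1|_R,\ldots,v_n|_R$ extend $t_1,\ldots,t_k$ and satisfy $\psi$.

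\textbf{From left to right.} Assume $r\models\si$, and fix $o\in r$. Call a sequence $(t,\ldots,t)$ \emph{diagonal}. Since $\si$ is typed, diagonal sequences satisfy $\phi$ and $\psi$. We can thus choose $g:r^k\to r^n$ such that
\begin{itemize}
\item if $\vec t$ satisfies $\phi$, then $g(\vec t)$ extends $\vec t$ and satisfies $\psi$;
\item if $\vec t$ is diagonal, then so is $g(\vec t)$;
\item if $\vec t$ does not satisfy $\phi$, then $g(\vec t)=(o,\ldots,o)$.
\end{itemize}
Every value of $g$ satisfies $\psi$. Let $S$ be the set of functions $\N\to r$ that take the value $o$ at all but finitely many positions. For $\vec a\in S^k$, define $\vec b\in S^n$ by $\vec b(l)=g(\vec a(l))$, where $\vec a(l)=(a_1(l),\ldots,a_k(l))$. For each pair $(\vec a,p)\in S^k\times\N$ such that $\vec a(p)$ is diagonal, put into $q$ the following tuple:
\begin{align*}
A&\mapsto a_1(p)(A), & P&\mapsto p,\\
A_i&\mapsto (a_i(l)(A))_{l\in\N}, & K&\mapsto \big(p,(\vec a(l))_{l\ne p}\big),\\
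A'_j&\mapsto (b_j(l)(A))_{l\in\N}, & D_\alpha&\mapsto\{l:\vec a(l)\text{ violates }\alpha\}.
\end{align*}
We check the five groups of dependencies.

[W] The entry $\vec a(p)$ can be replaced by $(t,\ldots,t)$, for any $t\in r$, without changing $K$. So $q|_R=r$ and $K\perp R$ holds. We have $K\to PD$ because $\vec a(p)$ violates no atom. We have $KA\to A_i$ because $K$ gives the entries of $A_i$ outside $p$, and $A$ gives the entry at $p$.

[C] Every $\vec a\in S^k$ occurs, since $\vec a(p)=(o,\ldots,o)$ for large $p$.

[T] This is immediate.

[O] For $i\le k$, the tuple $b_i(l)$ is $o$ if $l$ belongs to the value of some $D_\alpha$, and it is $a_i(l)$ otherwise. This gives $DR_i\to R'_i$. The remaining fd's hold because each $\vec b(l)$ satisfies $\psi$.

[R] Let $c\in S$ and $p\in\N$ be arbitrary. For $\vec a=(c,\ldots,c)$ the entry $\vec a(p)$ is diagonal and $b_j=c$. Hence $P\perp R'_j$. Finally, $b_j(p)=a_1(p)$ in every tuple of $q$, which gives $PA'_j\to A$.\qed
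\end{proof}

\section{Finite Axiomatizability Revisited}

To handle infinitely many dependencies at once we pass through algebras. This section collects the classical tools in the form in which we need them. An r.e.\ set is always given by an index.

\begin{proposition}[Craig and Vaught \cite{cv}, following Kleene \cite{kleene}]\label{cvprop}
Let $T$ be an r.e.\ first-order theory in a finite vocabulary, all of whose models are infinite. Then the models of $T$ are exactly the reducts of the models of a single sentence in a larger finite vocabulary.
\end{proposition}

\begin{proposition}[Keisler \cite{keisler}, Galvin \cite{galvin}]\label{kg}
A first-order theory in a finite vocabulary is preserved under reduced products if and only if it is axiomatized by its Horn consequences.
\end{proposition}

Regard each $A\in R$ as a unary function symbol. An algebra $N$ interpreting these symbols determines the relation
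$$\rel(N):=\{(A^N(a))_{A\in R}:a\in N\}.$$
A row sentence holds in $N$ if and only if it holds in $\rel(N)$.

\begin{lemma}\label{univ}
From an r.e.\ set $\Ga$ of row sentences over $R$ one can compute a universal sentence $\theta$, in a finite vocabulary $L\supseteq R$ of function symbols, such that:
\begin{enumerate}[(i)]
\item the relations $\rel(N)$ with $N\models\theta$ are exactly the models of $\Ga$;
\item every subalgebra of a product of a non-empty family of models of $\theta$ satisfies all the Horn sentences in $\Ga$.
\end{enumerate}
\end{lemma}

A \emph{switching algebra} is an algebra with at least two elements and an operation $s$ such that $s(a,b,x,y)$ is $x$ if $a=b$, and $y$ otherwise. A \emph{subdirect product} is a subalgebra of a product that projects onto every factor. The next lemma is essentially McKenzie's \cite{mckenzie}.

\begin{lemma}\label{switch}
From a universal sentence $\theta$ in a finite vocabulary of function symbols including $s$, one can compute a finite set of identities $E(\theta)$ such that:
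\begin{enumerate}[(i)]
\item every switching algebra satisfying $\theta$ satisfies $E(\theta)$;
\item every model of $E(\theta)$ is isomorphic to a subdirect product of a possibly empty family of switching algebras satisfying $\theta$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in the Appendix.

\section{Projection Theorem}

We now show that definable classes correspond to varieties of idempotent algebras, and derive the main results from this correspondence.

\begin{definition}
An \emph{$R$-variety} is the class $\V$ of models of a finite set of identities, in a finite vocabulary without constants that has a binary symbol $e_A$ for each $A\in R$, such that in every $M\in\V$:
\begin{itemize}
\item each operation is \emph{idempotent}, i.e., $f(x,\ldots,x)=x$;
\item each $E_A:=\{(x,y):e_A(x,y)=x\}$ is an equivalence relation.
\end{itemize}
For $M\in\V$, let $\rho(M)$ be the relation over $R$ consisting of the tuples $A\mapsto x/E_A$, for $x\in M$. Let $\rho(\V)$ be the closure of $\{\rho(M):M\in\V\}$ under isomorphism.
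\end{definition}

A typed sentence holds in $\rho(M)$ if and only if it holds in $M$ when $x=_Ay$ is read as $e_A(x,y)=x$.

\begin{lemma}\label{interp}
If $\V$ is an $R$-variety, then $\rho(\V)$ is definable. The defining fd's and ia's can be computed from the identities of $\V$.
\end{lemma}
\begin{proof}
By Theorem~\ref{trans} it suffices to present $\rho(\V)$ as the projection of a finite set $\Delta$ of typed ed's. Let $k$ be the largest arity of an operation. Take new attributes $V,P,X_1,\ldots,X_k$, and $Y_f$ for each operation symbol $f$. For $C$ among the $X_i$ and $Y_f$, and for $f$ of arity $m$, put
\begin{align*}
\rd_C(z,w,x)&:=\exists v\,(v=_Pz\wedge v=_Cw\wedge v=_Vx),\\
G_f(z;x_1,\ldots,x_m,y)&:=\exists w\,\Big(\bigwedge_{i\le m}\rd_{X_i}(z,w,x_i)\wedge\rd_{Y_f}(z,w,y)\Big).
\end{align*}
Let $\Delta$ consist of the universal closures of the following formulae.
\begin{enumerate}[(a)]
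\item $\exists y\,G_f(z;\vec x,y)$ and $G_f(z;\vec x,y)\wedge G_f(z;\vec x,y')\to y=_Vy'$, for each $f$.
\item For each identity $t=t'$ of $\V$, the formula
$$\bigwedge G_f(z;x_{u_1},\ldots,x_{u_m},x_{f(u_1,\ldots,u_m)})\to x_t=_Vx_{t'}.$$
Here there is one variable $x_u$ for each subterm $u$ of $t$ or $t'$, and the conjunction ranges over all compound subterms $f(u_1,\ldots,u_m)$.
\item $x=_Ay\to G_{e_A}(z;x,y,x)$ and its converse, for each $A\in R$.
\end{enumerate}
After moving quantifiers, these are typed ed's.

Assume first that $q\models\Delta$, and fix $z\in q$. The truth of $G_f(z;\vec x,y)$ depends only on the $V$-values of $\vec x$ and $y$. By (a) these formulae define an algebra $M$ on the set of $V$-values of $q$, and $M\in\V$ by (b). By (c), two tuples of $q$ agree on $A$ exactly when their $V$-values are $E_A$-equivalent. Hence $q|_R$ is isomorphic to $\rho(M)$.

Conversely, let $M\in\V$. Consider the triples $(p,\vec a^0,\vec a^1)\in\{0,1\}\times M^k\times M^k$ in which $\vec a^p$ is diagonal, say $\vec a^p=(c,\ldots,c)$. For each of them put into $q$ the tuple
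$$A\mapsto c/E_A,\quad V\mapsto c,\quad P\mapsto p,\quad X_i\mapsto(a^0_i,a^1_i),\quad Y_f\mapsto(f(\vec a^0),f(\vec a^1)),$$
where an $m$-ary $f$ is applied to the first $m$ entries. Then $q|_R=\rho(M)$.

We claim that $\rd_C(z,w,x)$ holds in $q$ if and only if component $z(P)$ of the pair $w(C)$ equals $x(V)$. By idempotence, component $v(P)$ of $v(C)$ equals $v(V)$ for every $v\in q$. This gives one direction. For the other, if $w(C)=(c^0,c^1)$, then the triple $(z(P),(c^0,\ldots,c^0),(c^1,\ldots,c^1))$ provides the witness $v$.

It follows that $G_f(z;\vec x,y)$ implies $y(V)=f(x_1(V),\ldots,x_m(V))$. The converse also holds: take for $w$ a tuple with pointer $1-z(P)$, in which $\vec a^{z(P)}$ can be chosen freely. So for every $z$ the formulae $G_f$ define the operations of $M$, and $q\models\Delta$.\qed
\end{proof}

The operations supplied by Lemma~\ref{univ} are not idempotent. We make them so by letting them act only when two extra arguments differ. This is where direct sums enter.

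\begin{lemma}\label{variety}
From an r.e.\ set $\Ga$ of typed sentences over $R$ one can compute an $R$-variety $\V$ such that:
\begin{enumerate}[(i)]
\item every model of $\Ga$ belongs to $\rho(\V)$;
\item if $\Ga$ consists of Horn sentences and its models are closed under direct sums, then every member of $\rho(\V)$ satisfies $\Ga$;
\item every finite member of $\rho(\V)$ is isomorphic to a direct product of finitely many finite models of $\Ga$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta$ and $L$ be given by Lemma~\ref{univ}. The vocabulary of $\V$ consists of $s$, the symbols $e_A$, and a symbol $f^*$ of arity $m+2$ for each $f\in L$ of arity $m\ge0$. Let $\theta^{ab}$ result from $\theta$ by replacing each $f(\cdots)$ with $f^*(a,b,\cdots)$, where $a,b$ are fresh variables. Let $\theta^*$ be the universal closure of the conjunction, over all $f\in L$ and $A\in R$, of
\begin{gather*}
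f^*(a,a,\vec x)=a,\qquad e_A(x,x)=x,\qquad a\ne b\to\theta^{ab},\\
a\ne b\to\big(e_A(x,y)=x\leftrightarrow A^*(a,b,x)=A^*(a,b,y)\big).
\end{gather*}
Let $\V$ be defined by $E(\theta^*)$. By Lemma~\ref{switch}, we may regard any $M\in\V$ as a subdirect product of switching algebras $M_i\models\theta^*$, $i\in I$. Each $M_i$ is idempotent. It has two distinct elements $a,b$, and the operations $f^*(a,b,\cdots)$ make it a model of $\theta$. Hence the $E_A$ are equivalence relations in $M_i$, and $\rho(M_i)\models\Ga$. In $M$ the relation $E_A$ holds exactly when it holds at every coordinate. Therefore $\V$ is an $R$-variety.

Call $J\sub I$ \emph{good} if, for all $x,y\in M$, the sequence that equals $x$ on $J$ and $y$ outside $J$ belongs to $M$. The good sets form a Boolean algebra. Each set $[a=b]:=\{i:a(i)=b(i)\}$, for $a,b\in M$, is good, as witnessed by $s(a,b,x,y)$.

\paragraph{\textbf{Item (i).}} Let $r\models\Ga$, and take $N\models\theta$ with $\rel(N)=r$. The proof of Lemma~\ref{univ} shows that $N$ is infinite. On its universe let $s$ be the switching operation. Let $f^*(a,b,\vec x)$ be $a$ if $a=b$, and $f^N(\vec x)$ otherwise. Let $e_A(x,y)$ be $x$ if $A^N(x)=A^N(y)$, and $y$ otherwise. The resulting algebra $M$ satisfies $\theta^*$, so $M\in\V$, and $\rho(M)$ is isomorphic to $r$.

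\paragraph{\textbf{Item (ii).}} Let $M\in\V$. Passing to an elementary subalgebra does not change the typed sentences true in $\rho(M)$, so we may assume that $M=\{a_0,a_1,\ldots\}$ is countable. Represent $M$ as above, fix $o\in M$, and put
$$I_n:=\bigcap_{m<n}[a_m=o]\ \setminus\ [a_n=o].$$
These sets are good and pairwise disjoint. They cover $I$, because $M$ projects onto each $M_i$ and $|M_i|\ge2$.

For each non-empty $I_n$, let $N_n$ be the set $\{x|_{I_n}:x\in M\}$ with the operations
$$f(\vec x):=f^*(a_n|_{I_n},o|_{I_n},\vec x),\qquad f\in L.$$
Since $a_n$ and $o$ differ everywhere on $I_n$, the algebra $N_n$ is a subalgebra of a product of models of $\theta$. By Lemma~\ref{univ}(ii), $\rel(N_n)\models\Ga$.

Each $a_m$ agrees with $o$ outside $I_0\cup\ldots\cup I_m$. Conversely, since the $I_n$ are good, we can prescribe elements of finitely many $N_n$, use $o$ elsewhere, and obtain an element of $M$. Moreover, $(x,y)\in E_A$ if and only if $A^{N_n}(x|_{I_n})=A^{N_n}(y|_{I_n})$ for all $n$ with $I_n\ne\emptyset$. Hence $\rho(M)$ is isomorphic to the direct sum of the relations $\rel(N_n)$, with base tuples given by $o$. By assumption this sum satisfies $\Ga$.

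\paragraph{\textbf{Item (iii).}} Suppose that $\rho(M)$ is finite. The good set $[e_A(x,y)=x]$ depends only on $A$ and on the $E_A$-classes of $x$ and $y$. So these sets generate a finite Boolean algebra. Choose one index from each of its atoms, say $i_1,\ldots,i_m$. Then $(x,y)\in E_A$ if and only if $E_A$ holds at the coordinates $i_1,\ldots,i_m$. Since the atoms are good, $M$ projects onto $M_{i_1}\times\ldots\times M_{i_m}$. Thus $\rho(M)$ is isomorphic to the direct product of the relations $\rho(M_{i_j})$. These satisfy $\Ga$, and they are finite because their product is.\qed
\end{proof}

The main theorem is now at hand.

\begin{theorem}\label{main}
From an r.e.\ set $\Ga$ of typed ed's over $R$ one can compute a finite set $\Si$ of fd's and ia's, with new attributes $W$, such that for every relation $r$ over $R$,
$$r\models\Ga\Leftrightarrow r\models\exists W\,\Si.$$
\end{theorem}
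\begin{proof}
The members of $\Ga$ are Horn, and its models are closed under direct sums by Lemma~\ref{closure}. By Lemma~\ref{variety} these models form a class $\rho(\V)$. Apply Lemma~\ref{interp}.\qed
\end{proof}

The same lemmas give an exact description of the definable classes.

\begin{theorem}\label{char}
For a class $\K$ of relations over $R$, conditions (i)--(iii) are equivalent. If $\K$ is the class of models of some set of typed sentences, then they are also equivalent to (iv).
\begin{enumerate}[(i)]
\item $\K$ is definable.
\item $\K$ is the projection of an r.e.\ set of typed ed's over a finite attribute set.
\item $\K=\rho(\V)$ for some $R$-variety $\V$.
\item $\K$ is axiomatized by an r.e.\ set of typed sentences, and is closed under reduced products and direct sums.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) is trivial, and (iii)$\Rightarrow$(i) is Lemma~\ref{interp}. For (ii)$\Rightarrow$(iii), let $\K$ be the projection of $\Delta$, a set over $RW$. By Lemmas~\ref{closure} and~\ref{variety}, the models of $\Delta$ are given by an $RW$-variety. Viewed as an $R$-variety, it gives their projections to $R$.

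Now let $\K$ be axiomatized by typed sentences. Assume (ii), with $\Delta$ as before. The typed sentences true throughout $\K$ axiomatize $\K$. They are the typed consequences of $\Delta$ over $R$, and hence form an r.e.\ set. Together with Lemma~\ref{closure} this gives (iv).

Assume (iv). View a relation as its set of tuples with the equivalence relations $=_A$, whose intersection is equality. Our reduced products are then the usual ones. By Proposition~\ref{kg}, $\K$ is axiomatized by the Horn consequences of its theory, and these form an r.e.\ set. Replacing $x=y$ by $\bigwedge_{A\in R}x=_Ay$ turns them into typed Horn sentences. Lemma~\ref{variety} now gives (iii).\qed
\end{proof}

\begin{ex}
Closure under direct sums cannot be omitted from (iv). The typed Horn sentence $\exists x\forall y\exists z\,(z=_Ax\wedge z=_By)$ says that some $A$-value occurs with every $B$-value. It holds in every relation with one tuple, and in $r=\{(0,0),(0,1),(1,1)\}$. Form the direct sum of infinitely many copies of $r$ with base tuple $(1,1)$. Every $A$-value has a coordinate equal to $1$, and it does not occur with the $B$-values that are $0$ there. Hence no set of typed ed's with new attributes expresses the sentence. With an ind it is expressed by $\exists C\,\{\emptyset\to C,\ CB\sub AB\}$.
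\end{ex}

If we look only at finite relations, while still allowing infinite extensions, then no first-order axiomatization needs to be assumed.

\begin{theorem}\label{finite}
Let $\K$ be a class of finite relations over $R$ closed under isomorphism. Then $\K$ is the class of finite members of a definable class if and only if $\K$ is closed under finite direct products, including the empty one, and the finite relations outside $\K$ are r.e.
\end{theorem}
\begin{proof}
From a finite relation $r$ one can compute a typed sentence $\chi_r$ that describes it up to isomorphism. We have $r\not\models\exists W\,\Si$ if and only if $\Si\models\neg\chi_r$, and the latter condition is r.e. With Lemma~\ref{closure} this proves necessity. For sufficiency let $\Ga:=\{\neg\chi_r:r\text{ finite},\ r\notin\K\}$. By items (i) and (iii) of Lemma~\ref{variety}, the finite members of $\rho(\V)$ are exactly the members of $\K$. Apply Lemma~\ref{interp}.\qed
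\end{proof}

\section{Embedded multivalued dependencies}

Next we remove the fd's. We duplicate attributes and weaken fd's to multivalued dependencies, a device that goes back to Beeri and Vardi (see \cite{herrmann} and its corrigendum).

Let $r_0$ be a relation over $R$. For each $A\in R$, let $\pi_A$ map some set onto the set of $A$-values of $r_0$. The relation $\{t:(\pi_A(t(A)))_{A\in R}\in r_0\}$ is called an \emph{inflation} of $r_0$. Inflation preserves typed tgd's: map the premise tableau to $r_0$, find witnesses there, and lift the values of the existential variables arbitrarily. Also, the inflations of $q|_R$ are exactly the projections to $R$ of the inflations of $q$.

\begin{theorem}\label{emvd}
A class is the projection of a finite set of emvd's if and only if it is definable and closed under inflation. In particular, from an r.e.\ set $\Ga$ of typed tgd's over $R$ one can compute a finite set of emvd's whose projection is the class of models of $\Ga$.
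\end{theorem}
\begin{proof}
Necessity follows from Theorem~\ref{trans} and the preceding remarks. For sufficiency, let $\Si$ be a finite set of fd's and ia's over $U$, where we may assume that each fd has the form $X\to A$ with $A\notin X$. Take a disjoint copy $\hat U=\{\hat A:A\in U\}$, and abbreviate $X\mvd C\mid U\hat U\setminus XC$ by $X\mvd C$. Let $\hat\Si$ consist of
\begin{itemize}
\item the ia's of $\Si$;
\item $X\mvd A$ for each $X\to A$ in $\Si$;
\item $A\mvd\hat A$ and $\hat A\mvd A$ for each $A\in U$.
\end{itemize}
It suffices to show that the projection of $\hat\Si$ to $U$ consists of the inflations of the models of $\Si$.

A model of $\Si$ becomes a model of $\hat\Si$ when each column $A$ is copied to $\hat A$. Inflating the columns in $U$ preserves $\hat\Si$. This gives one inclusion.

For the other, let $q\models\hat\Si$ and $r:=q|_U$. Call two $A$-values $a,a'$ of $r$ \emph{twins} if $t(a/A)\in r\Leftrightarrow t(a'/A)\in r$ for all tuples $t$ over $U$. This is an equivalence relation. Let $r_0$ result from $r$ by identifying twins in every column. Replacing values one column at a time shows that $r$ is an inflation of $r_0$. The ia's of $\Si$ pass from $r$ to $r_0$.

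Let $X\to A$ be in $\Si$. Two tuples of $r_0$ that agree on $X$ lift to tuples $u,u'\in q$ that agree on $X$. We must show that $a:=u(A)$ and $a':=u'(A)$ are twins. By $X\mvd A$ we have $u(a'/A)\in q$. Let $t\in q$ be any tuple with $t(A)=a$. Applying $A\mvd\hat A$ to $u$ and $t$ gives $t':=t(u(\hat A)/\hat A)\in q$. Applying $\hat A\mvd A$ to $u(a'/A)$ and $t'$ gives $t'(a'/A)\in q$. Hence $t|_U(a'/A)\in r$. By symmetry $a$ and $a'$ are twins, and so $r_0\models\Si$.

The last claim of the theorem now follows from Theorem~\ref{main}.\qed
\end{proof}

For instance, let $\Ga$ be $\{A\perp B\}$ if a given program halts, and empty otherwise. The resulting emvd's imply $A\perp B$ exactly when the program halts. Thus the undecidability of unrestricted implication for emvd's \cite{herrmann} is a special case of Theorem~\ref{emvd}.

\section{Succinctness Theorem}

We return to the suggestion in \cite{hannula} that new attributes may make deductions succinct. All syntactic objects are coded as strings over a finite alphabet. A \emph{deduction system} is a decidable set of triples $(\Si,\si,\pi)$, with $\Si\cup\{\si\}$ a finite set of typed egd's and tgd's, such that $\Si\models\si$ if and only if $(\Si,\si,\pi)$ belongs to the set for some string $\pi$. Its \emph{length function} $\len(\Si,\si)$ gives the least length of such a $\pi$, or $\infty$ if there is none. Examples are the chase, the system of \cite{hannula}, and first-order logic with cut.

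For $k\in\N$, let $p$ be the $k$th prime and let $r_k:=\{(a,b,a+b):a,b\in\mathbb{Z}_p\}$, a relation over $ABC$. Let $\tau_k$ be the typed egd with conclusion $b=b'$ and tableau
$$\{(a_i,b,c_i),\ (a_i,b',c_{i+1}):i\in\mathbb{Z}_p\}.$$
An embedding of this tableau in $r_j$ satisfies $c_{i+1}-c_i=b'-b$ for all $i$, and hence $p(b'-b)=0$. If $j\ne k$, this forces $b=b'$. If $j=k$, then $a_i=c_i=i$, $b=0$, $b'=1$ is a counterexample. So
\begin{equation}\label{indep}
r_j\models\tau_k\Leftrightarrow j\ne k.
\end{equation}
For an r.e.\ set $H\sub\N$, let $\Si[H]$ be the finite set that Theorem~\ref{main} computes from $\{\tau_k:k\in H\}$. By \eqref{indep}, $\Si[H]\models\tau_k$ if and only if $k\in H$. Let $H_0$ be the set of programs that halt on empty input, and put $\Si_0:=\Si[H_0]$.

Note that $r_k$ extends to a model of $\Si_0$ exactly when $k\notin H_0$. Since having a finite such extension is an r.e.\ property, infinite extensions of finite relations cannot be avoided in Theorem~\ref{main}.

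The proof of the next theorem uses the familiar self-referential argument for speed-up theorems of G\"odel's type \cite{goedel}.

\begin{theorem}\label{speed}
Let $f:\N\to\N$ be computable.
\begin{enumerate}[(i)]
\item There is a finite set $\Si$ of fd's and ia's, of size $n$ say, whose projection to $ABC$ is defined by one typed egd but by no row sentence of size at most $f(n)$.
\item Let $\len$ and $\len'$ be the length functions of any two deduction systems. There is a finite set $\Si_1$ of fd's and ia's, over $ABC$ and attributes not occurring in $\Si_0$, such that every model of $\Si_0$ has an extension satisfying $\Si_1$, and for infinitely many $k$ both $\Si_0$ and $\Si_1$ imply $\tau_k$ and
$$\len'(\Si_0,\tau_k)>f(\len(\Si_1,\tau_k)).$$
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By the recursion theorem, the program enumerating a set $H$ may use its own index. Let it compute the size $n$ of $\Si[H]$ and list the row sentences over $ABC$ of size at most $f(n)$, say $m$ of them. By \eqref{indep}, the dependencies $\tau_0,\ldots,\tau_m$ have pairwise different sequences of truth values on $r_0,\ldots,r_m$. So the program can find $k\le m$ such that $\tau_k$ differs on these relations from each listed sentence. It enumerates this $k$ and nothing else. Take $\Si:=\Si[H]$.

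(ii) By the injective form of the $s$-$m$-$n$ theorem and the recursion theorem, there is a total injective computable function $h$ such that the program $h(n)$ has access to $n$ and to an index of $h$, and acts as follows on empty input.
\begin{enumerate}
\item It computes $\Si_1:=\Si[\mathrm{ran}(h)]$, with the new attributes renamed apart from those of $\Si_0$. This set does not depend on $n$.
\item It searches for $l:=\len(\Si_1,\tau_{h(n)})$.
\item It halts if $\len'(\Si_0,\tau_{h(n)})>f(l)$, which is a decidable test, and loops otherwise.
\end{enumerate}
The search ends, because $\Si_1\models\tau_{h(n)}$. If the test failed, then $\Si_0\models\tau_{h(n)}$ by soundness. Hence $h(n)\in H_0$, although the program $h(n)$ loops. So the test succeeds for every $n$. This gives the inequality for all $k\in\mathrm{ran}(h)$, and it also gives $\mathrm{ran}(h)\sub H_0$. Therefore, if $q\models\Si_0$, then $q|_{ABC}$ satisfies every $\tau_{h(n)}$ and has an extension satisfying $\Si_1$. Join this extension with $q$.\qed
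\end{proof}

In (ii), ``if $\Si_0$, then $\Si_1$'' is a single finite rule that introduces new attributes, and it is sound in the same sense as the rules of \cite{hannula}. Added to that system, it yields deductions that the competing system cannot match within the bound $f$. By contrast, if the conclusion of such a rule were a first-order consequence of $\Si_0$, a first-order calculus with cut could derive it once, at constant cost. The rule depends on $f$ and on the two systems. We make no claim about how much is saved by the particular rules of \cite{hannula}.

\section{Untyped dependencies}

When ind's are available, columns can be compared directly, and neither pointers nor idempotence are needed. The result is then a short consequence of the classical tools. Call a relation \emph{constant} if it has one tuple and all values of that tuple coincide. Constant relations satisfy every ed.

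\begin{theorem}\label{untyped}
Let $\Ga$ be an r.e.\ set of Horn row sentences over $R$ that hold in constant relations, for example an r.e.\ set of ed's. Then one can compute a finite set of fd's, ia's and ind's whose projection to $R$ is the class of models of $\Ga$.
\end{theorem}
\begin{proof}
Take $\theta$ from Lemma~\ref{univ}, add $s$ to its vocabulary, and consider $E(\theta)$. Every model of $\theta$ is infinite, and so expands to a switching algebra satisfying $E(\theta)$. Conversely, a model $N$ of $E(\theta)$ either has one element or is a subalgebra of a non-empty product of models of $\theta$. In both cases $\rel(N)\models\Ga$. So the models of $\Ga$ are exactly the relations $\rel(N)$ with $N\models E(\theta)$.

Let $x_1,\ldots,x_k$ include the variables of $E(\theta)$, with $k$ at least the largest arity. Let $\mathcal T$ be a finite set of terms in these variables that is closed under subterms and contains all $x_i$, both sides of each identity, and $f(x_1,\ldots,x_m)$ for each $m$-ary symbol $f$. Take an attribute $[t]$ for each $t\in\mathcal T$, where $[A(x_1)]$ is $A$ itself for $A\in R$. Let $\Si$ consist of
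\begin{itemize}
\item $[x_1]\ldots[x_{i-1}]\perp[x_i]$ for $2\le i\le k$, and $[t]\sub[x_i]$ for $t\in\mathcal T$, $i\le k$;
\item $[x_1]\ldots[x_m]\to[f(x_1,\ldots,x_m)]$ for each $f$;
\item $[t_1]\ldots[t_m][f(t_1,\ldots,t_m)]\sub[x_1]\ldots[x_m][f(x_1,\ldots,x_m)]$ whenever $f(t_1,\ldots,t_m)\in\mathcal T$;
\item $[t][t']\sub[t][t]$ for each identity $t=t'$.
\end{itemize}
If $N\models E(\theta)$, then the table of values of $\mathcal T$ under all assignments in $N$ satisfies $\Si$ and projects to $\rel(N)$. Conversely, let $q\models\Si$. By the first item, all values of $q$ lie in a set $N$ such that the columns $[x_1],\ldots,[x_k]$ range over all of $N^k$. The second item defines operations on $N$. By the third and induction on $t$, column $[t]$ holds the value of $t$ in each tuple. By the fourth, $N\models E(\theta)$. Finally, $q|_R=\rel(N)$.\qed
\end{proof}

\section*{Appendix}

\begin{proof}[Lemma \ref{univ}]
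Add to $R$ constants $c,d$, a binary symbol $\langle\cdot,\cdot\rangle$ and a unary symbol $w$. The \emph{base axioms} say that $\langle\cdot,\cdot\rangle$ is injective and omits $c$ from its range. They have only infinite models, and they can be satisfied on every infinite set. They also imply that the numerals $\bar0:=c$ and $\overline{n+1}:=\langle\bar n,c\rangle$ are pairwise distinct.

We may assume that all row sentences are prenex. Assign computably a distinct number to each pair consisting of a row sentence $\gamma$ and one of its existential quantifiers. Let $\gamma^S$ be the Skolem form of $\gamma$ in which the quantifier numbered $n$, preceded by universal variables $x_1,\ldots,x_k$, is replaced by the term
$$w(\langle\bar n,\langle x_1,\ldots\langle x_k,c\rangle\ldots\rangle\rangle).$$
Under the base axioms, the argument of $w$ determines $n$ and $x_1,\ldots,x_k$. Hence one function $w$ can realize any choice of Skolem functions for all sentences at once.

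Let $\Ga_e$ be the r.e.\ set of row sentences over $R$ with index $e$. Let $T$ consist of the base axioms and the sentences $d=\bar e\to\gamma^S$, for all $e$ and all $\gamma\in\Ga_e$. Apply Proposition~\ref{cvprop} once to $T$, obtaining a sentence $\chi$ that does not depend on $e$. Given $\Ga=\Ga_e$, take $\chi\wedge d=\bar e$, replace each atom $Q(\vec t)$ with a predicate symbol $Q$ other than equality by $f_Q(\vec t)=c$ for a new function symbol $f_Q$, and Skolemize. This computes a universal sentence $\theta$ from $e$.

Every model of $\theta$ satisfies $T$ and $d=\bar e$. So it is infinite and satisfies $\gamma^S$, and hence $\gamma$, for all $\gamma\in\Ga$. If $\gamma$ is Horn, then $\gamma^S$ is universal Horn, and is therefore preserved under non-empty products and subalgebras. This proves (ii) and one inclusion of (i).

For the other inclusion, let $r\models\Ga$. Choose an infinite set $N$ containing the values of $r$ and admitting a surjection $\pi:N\to r$. Put $A^N(a):=\pi(a)(A)$, so that $\rel(N)=r$. Interpret $c$ and $\langle\cdot,\cdot\rangle$ according to the base axioms, let $d$ be $\bar e$, and let $w$ realize Skolem functions for $\Ga$. This is a model of $T$. It expands to a model of $\chi$, and then to a model of $\theta$.\qed
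\end{proof}

\begin{proof}[Lemma \ref{switch}]
Write $x\circ y$ for $s(a,b,x,y)$. Let $E_0$ consist of the identities
\begin{gather*}
s(a,a,x,y)=x,\qquad a\circ b=b,\qquad x\circ x=x,\\
(x\circ y)\circ z=x\circ z=x\circ(y\circ z),\\
f(x_1\circ y_1,\ldots,x_m\circ y_m)=f(\vec x)\circ f(\vec y),
\end{gather*}
where $f$ ranges over all operation symbols, including $s$. Switching algebras satisfy $E_0$, because in them $\circ$ is the first projection if $a=b$, and the second otherwise.

Conversely, let $M\models E_0$ be subdirectly irreducible, with at least two elements, and fix $a,b\in M$. Put $\alpha:=\{(x,y):x\circ y=y\}$ and $\beta:=\{(x,y):x\circ y=x\}$. If $x\circ y=y$, then $y\circ z=(x\circ y)\circ z=x\circ z$ for all $z$. Conversely, the latter condition with $z=y$ gives $x\circ y=y$. Hence $\alpha$ is an equivalence relation, and by symmetry so is $\beta$. By the last identity both are congruences. Their intersection is equality, so one of them is equality. Since $(x,x\circ y)\in\alpha$ and $(x\circ y,y)\in\beta$, the operation $\circ$ is a projection. If $a=b$, it is the first projection. If $a\ne b$, then $a\circ b=b$ forces it to be the second. So $M$ is a switching algebra.

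Write the matrix $\eta$ of $\theta$ using $\neg$ and $\wedge$, and define terms recursively by
\begin{gather*}
s_{t=t'}(u,v):=s(t,t',u,v),\qquad s_{\neg\xi}(u,v):=s_\xi(v,u),\\
s_{\xi\wedge\xi'}(u,v):=s_\xi(s_{\xi'}(u,v),v),
\end{gather*}
where $u,v$ are fresh variables. In a switching algebra, $s_\xi(u,v)$ is $u$ if $\xi$ holds, and $v$ otherwise. As such an algebra has at least two elements, it satisfies the identity $s_\eta(u,v)=u$ if and only if it satisfies $\theta$. Let $E(\theta)$ be $E_0$ together with this identity. Then (i) is clear. Item (ii) follows from Birkhoff's theorem that every algebra is isomorphic to a subdirect product of subdirectly irreducible quotients, the one-element algebra being the empty product.\qed
\end{proof}

\end{document}
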